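# Non-Monotone Variational Inequalities Without the Inverse Mapping Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the existence theorem of Arefizadeh and Nedić for non-monotone Variational Inequalities (VIs). The theorem states that an unconstrained VI is solvable if its mapping has a closed range and a nonsingular Jacobian away from its zeros. We take one damped Newton step from a point where the mapping has least norm. Once that point is chosen, the proof uses only the definition of the derivative and the triangle inequality. It needs no inverse mapping theorem, chain rule, optimality condition, or continuity of the Jacobian. The Newton step is a classical device, and our contribution is the economy of the resulting proof. We also prove the constrained and coercive versions of the theorem without an inverse mapping theorem.

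## 1 Introduction

Variational inequalities provide a common language for optimization, complementarity, and equilibrium problems in games [9]. Their standard existence theory relies on a compact domain or on monotonicity or growth properties of the mapping. Arefizadeh and Nedić [2, Theorem 2] gave a condition of a different kind. They proved that VI$(\mathbb{R}^m,F)$ has a solution when $F$ is continuously differentiable, its range is closed, and its Jacobian is nonsingular wherever $F\neq0$. They also obtained constrained and coercive variants, which they developed further in [3, 4].

Closed range conditions have an earlier history in the theory of normal solvability, due to Pokhozhaev [11], Browder [5], and Altman [1], among others. The theorem above can be deduced from their surjectivity results in Banach spaces, because a counterexample would have a nonsingular Jacobian everywhere and so would be onto. We do not use those results.

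The closest arguments that we know start from an exact or approximate minimizer of $\|F\|$ and continue in one of three ways:

- **a) Local inversion.** The proofs in [2, 3] apply the inverse mapping theorem at the minimizer to produce a value of smaller norm.
- **b) Least squares.** One differentiates $\|F\|^2$ by the chain rule and applies the first-order optimality condition to obtain $\nabla F(x)^TF(x)=0$. This classical argument occurs inside a textbook proof of the inverse mapping theorem [12, Theorem 2-11]. Its nonsmooth form is used for coercive normal mappings in [4, Theorem 6].
- **c) Descent in the Newton direction.** This idea underlies the damped Newton method and is closely related to the contractor directions of [1]. Ekeland [7, Theorem 2] combines it with his variational principle and the subdifferential of the norm to prove local surjectivity.

Our proof keeps the least-norm point of [2] and takes its direction from c). The simplification is that the norm never has to be differentiated. The proof in [2] needs an inverse mapping in order to reach the value $(1-t)F(x)$ exactly. It suffices to reach this value up to an error $o(t)$, and the definition of the derivative already does that.

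Relative to a), this removes the one substantial theorem in the proof and weakens the smoothness assumption. Relative to b), the gain is modest: for smooth $F$ that argument is about as short as ours, so we save prerequisites rather than lines. We do not claim a new solvability principle.

Section 2 fixes the notation. Section 3 proves the main theorem and then treats its variants. Section 4 summarizes the results.

## 2 Notions and Terminology

We write $\|\cdot\|$ for the Euclidean norm and $B_r(x)$ for the open ball with center $x$ and radius $r$.

**Definition 1 (Solution of a VI [9]).** Let $K\subseteq\mathbb{R}^m$ and $F:K\to\mathbb{R}^m$. A point $x\in K$ solves VI$(K,F)$ if
$$\langle F(x),y-x\rangle\ge0\qquad\text{for all }y\in K.$$

In particular, every zero of $F$ is a solution.

**Definition 2 (Differentiability).** A mapping $F:\mathbb{R}^m\to\mathbb{R}^m$ is differentiable at $x$, with Jacobian $\nabla F(x)$, if
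$$F(x+h)=F(x)+\nabla F(x)h+o(\|h\|)\qquad\text{as }h\to0.$$

Every nonempty closed set $S\subseteq\mathbb{R}^m$ has a point of least norm. Indeed, for any $s\in S$, the norm attains its minimum on the compact set $\{y\in S\mid\|y\|\le\|s\|\}$.

## 3 Main Results

We begin with the main theorem of [2], stated with differentiability in place of continuous differentiability.

**Theorem 1 (cf. Theorem 2 of [2]).** *Let $F:\mathbb{R}^m\to\mathbb{R}^m$ be differentiable and let $F(\mathbb{R}^m)$ be closed. Assume that $\det\nabla F(x)\ne0$ whenever $F(x)\neq0$. Then $F$ has a zero, and hence VI$(\mathbb{R}^m,F)$ has a solution.*

*Proof.* Let $v=F(x)$ be a point of least norm in the closed set $F(\mathbb{R}^m)$. By assumption, there is a vector $d$ with $\nabla F(x)d=v$ (take $d=0$ if $v=0$). As $t\downarrow0$,
$$\|v\|\le\|F(x-td)\|=\|(1-t)v+o(t)\|\le(1-t)\|v\|+o(t).\tag{1}$$
Thus $t\|v\|\le o(t)$, which forces $v=0$. ∎

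The three steps in (1) are the minimality of $v$, Definition 2, and the triangle inequality. The main theorem is now proved, and the rest of this section concerns its extensions.

**Remark 1.** The least squares argument b) needs only that $\nabla F(x)^TF(x)\neq0$ whenever $F(x)\ne0$. Our computation covers this weaker assumption too. For an arbitrary $d$, we have
$$F(x-td)=(1-t)v+t\big(v-\nabla F(x)d\big)+o(t),$$
so the steps in (1) give $\|v\|\le\|v-\nabla F(x)d\|$. Since this holds for every $d$, the vector $v$ is orthogonal to the range of $\nabla F(x)$. Hence $\nabla F(x)^Tv=0$, and the weaker assumption gives $v=0$.

Applying (1) to translates of $F$ strengthens the conclusion. The connectedness step below is standard. See [10] for a related result on continuously differentiable mappings with finitely many critical points.

**Corollary 1.** *Under the assumptions of Theorem 1, if $m\ge2$ and $F$ is not identically zero, then $F(\mathbb{R}^m)=\mathbb{R}^m$. Thus VI$(\mathbb{R}^m,F-q)$ has a solution for every $q\in\mathbb{R}^m$.*

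*Proof.* Let $R=F(\mathbb{R}^m)$ and $U=\mathbb{R}^m\setminus R$. The set $U$ is open, and $0\notin U$ by Theorem 1. Given $q\in U$, let $F(x)$ be a point of $R$ nearest to $q$. If $F(x)\ne0$, then $\nabla F(x)$ is nonsingular, and (1) applied to $F-q$ gives $F(x)=q$, which is impossible. Hence $F(x)=0$ and $\operatorname{dist}(q,R)=\|q\|$. Conversely, a nonzero $q$ with this property lies outside $R$. Therefore
$$U=\{q\neq0\mid\operatorname{dist}(q,R)=\|q\|\}.$$
It follows that $U$ is both open and closed in the connected set $\mathbb{R}^m\setminus\{0\}$. Since $F$ takes a nonzero value, $U$ is not this whole set, so it is empty. ∎

We next consider a nonempty closed convex set $K$. The Euclidean projection $\Pi_K$ is nonexpansive and satisfies
$$\langle z-\Pi_K[z],\,y-\Pi_K[z]\rangle\le0\qquad\text{for all }z\in\mathbb{R}^m,\ y\in K.\tag{2}$$
The natural and normal mappings of VI$(K,F)$ are defined by [9]
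$$F_K^{nat}(z)=z-\Pi_K[z-F(z)],\qquad F_K^{nor}(z)=z-\Pi_K[z]+F(\Pi_K[z]),$$
where the first requires $F$ to be defined on all of $\mathbb{R}^m$. Both are locally Lipschitz when $F$ is, but they may fail to be differentiable.

**Definition 3 (Generalized Jacobian [6]).** Let $G:\mathbb{R}^m\to\mathbb{R}^m$ be locally Lipschitz. The set $\partial G(x)$ is the convex hull of all limits of sequences $\nabla G(x^k)$, where $x^k\to x$ and $G$ is differentiable at each $x^k$. It has *maximal rank* if all of its elements are nonsingular.

We use Rademacher's theorem [8], which states that a locally Lipschitz mapping $G:\mathbb{R}^m\to\mathbb{R}^m$ is differentiable almost everywhere. Its Jacobians are locally bounded, so the limits in Definition 3 form a nonempty compact set. Hence $\partial G(x)$ is nonempty, compact, and convex.

The next theorem combines the Jacobian condition of [4, Theorem 6] with a closed range. Its proof again takes one step from a least-norm point. The use of a separating direction and Fubini's theorem follows ideas of Clarke [6], but neither his inverse mapping theorem nor his nonsmooth calculus rules are invoked.

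**Theorem 2.** *Let $G:\mathbb{R}^m\to\mathbb{R}^m$ be locally Lipschitz with a closed range. Assume that $M^TG(x)\ne0$ whenever $G(x)\neq0$ and $M\in\partial G(x)$. Then $G$ has a zero.*

*Proof.* Let $v=G(\bar x)$ have least norm in $G(\mathbb{R}^m)$, and suppose that $v\ne0$. The compact convex set $C=\{M^Tv\mid M\in\partial G(\bar x)\}$ does not contain $0$. Put $d=\Pi_C[0]$ and $c=\|d\|^2/2>0$. By (2) applied to $C$,
$$\langle v,Md\rangle\ge2c\qquad\text{for all }M\in\partial G(\bar x).$$
Consequently, there is an $r>0$ such that
$$\langle G(x),\nabla G(x)d\rangle\ge c\tag{3}$$
at every point $x\in B_{2r}(\bar x)$ where $G$ is differentiable. Otherwise, (3) would fail along a sequence $x^k\to\bar x$, and a subsequence of the bounded sequence $\nabla G(x^k)$ would converge to some $M\in\partial G(\bar x)$ with $\langle v,Md\rangle\le c$.

Let $f=\|G\|^2/2$ and $\tau=r/\|d\|$. By the theorems of Rademacher and Fubini, for almost every $x\in B_r(\bar x)$ the mapping $G$ is differentiable at $x-td$ for almost every $t\in[0,\tau]$. For such $x$, relation (3) shows that the Lipschitz function $t\mapsto f(x-td)$ has derivative at most $-c$ almost everywhere on $[0,\tau]$. Hence
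$$f(\bar x)\le f(x-\tau d)\le f(x)-c\tau.$$
Letting $x\to\bar x$ through such points gives $c\tau\le0$, a contradiction. ∎

**Corollary 2 (cf. Corollary 2 of [2] and Theorem 6 of [4]).** *Let $K$ be nonempty, closed, and convex, let $F$ be locally Lipschitz, and let $G$ be either $F_K^{nat}$ or $F_K^{nor}$. Assume that $G$ has a closed range and satisfies the Jacobian condition of Theorem 2. The latter holds, in particular, if $\partial G(x)$ has maximal rank whenever $G(x)\neq0$. Then VI$(K,F)$ has a solution.*

*Proof.* By Theorem 2, $G(z)=0$ for some $z$. Put $x=z$ if $G=F_K^{nat}$, and $x=\Pi_K[z]$ if $G=F_K^{nor}$. In both cases $x=\Pi_K[x-F(x)]$. Thus $x\in K$, and (2) gives $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. ∎

**Remark 2.** Maximal rank must refer to the entire convex hull, as it does in [6], and not only to the limits that generate it. For $K=[0,\infty)$ and $F(x)=-x-1$, the mapping $F_K^{nat}(x)=\min\{x,-x-1\}$ has the closed range $(-\infty,-1/2]$, and every limit of its derivatives is $\pm1$. Yet VI$(K,F)$ has no solution, as the choice $y=x+1$ in Definition 1 shows.

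Finally, the coercive variant, which has its own proof in [2], is a special case of the closed range results.

**Corollary 3 (cf. Theorem 6 of [2]).** *In Theorem 1 (with $G=F$), Theorem 2, and Corollary 2, the closed range assumption can be replaced by the following condition: a sequence $\{x^k\}$ is bounded whenever $\{G(x^k)\}$ is bounded.*

*Proof.* If $G(x^k)\to y$, then $\{x^k\}$ is bounded and has a subsequence converging to some $x$. By continuity, $y=G(x)$. Hence the range of $G$ is closed. ∎

## 4 Conclusions

We proved the main existence theorem of [2] by the single estimate (1), assuming differentiability in place of continuous differentiability. The same estimate gives the coercive version and shows that, for $m\ge2$, the mapping is either zero or onto. For constrained problems, a step from the least-norm point, justified by Rademacher's theorem, replaces Clarke's inverse mapping theorem. The results of [2] on Minty solutions and the extra-gradient method do not depend on the main theorem and are not treated here.
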